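# The Cold-Start Cost of Low-Rank Reinforcement Learning with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $\varepsilon$-optimal policy for a Markov decision process with $S$ states and $A$ actions takes about $SA/\varepsilon^2$ episodes, which is prohibitive when both sets are large. When the effects of the actions are governed by a few unknown latent factors, one hopes to replace $SA$ by $S+A$. Such guarantees are known for one-step problems, and for learners that have a simulator and well-behaved factors. We determine what low rank alone provides to a learner that can only run episodes. For every fixed horizon $H$ and rank $r\ge2$, with no incoherence, conditioning or reachability assumption, the minimax number of episodes is

$$\widetilde\Theta\Big(\frac{S+A}{\varepsilon^2}+\frac{A\,S^{\gamma_H}}{\varepsilon}\Big),\qquad \gamma_H=\frac{2^{H-1}-1}{2^H-1}=0,\ \tfrac13,\ \tfrac37,\ \tfrac7{15},\ \dots$$

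Thus the additive rate is unattainable as soon as $H\ge2$, while the product $SA$ can always be avoided. Our algorithm screens the actions by looking for repeated next states, and explores with the few actions that the screening singles out. The lower bound holds even for block MDPs with three hidden groups, whose sample complexity is therefore settled as well.

## 1 Introduction

Many operational decisions unfold over a few consecutive steps. A platform makes several recommendations during a session, and a retailer sends a short sequence of offers to a new customer. Reinforcement learning treats such an interaction as an episode of a Markov decision process (MDP). Without further structure, a learner has to try every action in every relevant state, so it sees a great many episodes before it can do anything useful. We call this initial expense the *cold-start cost*.

Large catalogs usually have structure, since their items differ along only a few dimensions. Two examples illustrate this.

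**Example 1.** A video service plays $H$ clips per session. The state describes the viewer, and the action is one of $A$ clips. A clip affects engagement and the next state linearly through $r$ attributes, which nobody has measured.

**Example 2.** A retailer records one of $S$ profiles for each customer. Behind the profiles are a few hidden types. The response to an offer, including a change of type, depends only on the type. The map from profiles to types is unknown.

In both examples every action-value matrix has low rank, so it is described by about $S+A$ numbers. Sam et al. (2023) showed that $\widetilde O((S+A)/\varepsilon^2)$ samples suffice when the learner can query any state–action pair from a simulator and the matrices are incoherent and well conditioned. Lee et al. (2023) obtained the same rate for the one-step version of Example 2, with neither a simulator nor regularity conditions. To our knowledge, the multi-step question has remained open:

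> Does low rank alone allow a learner to find a good policy from about $S+A$ episodes? If not, how many are needed?

### 1.1 Our Contributions

**Minimax rate.** We answer the question for every fixed rank and horizon, up to logarithmic factors, simultaneously in $S$, $A$ and $\varepsilon$ (Theorem 1). For $S=A=n$ and constant accuracy, the number of episodes is $n$ for one step, $n^{4/3}$ for two steps and $n^{10/7}$ for three. It stays below $n^{3/2}$ at every fixed horizon. The best earlier multi-step bound we know under our assumptions is the tabular $n^2$.

**Algorithm.** We propose Collision-Screened Exploration (CSE). It spends too few episodes on an action to learn where the action leads. It spends enough to notice whether the action concentrates probability on some unknown set of states, because concentration produces repeated next states. Only polylogarithmically many actions are then studied in depth.

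**Lower bound.** We construct a chain of hidden sets that shrink from step to step, with every link equally hard to detect. It matches the guarantee of CSE. It also rules out a regret bound of $\widetilde O(\sqrt{(S+A)T})$ valid for all numbers of episodes $T$.

| Result | Access | Needed beyond low rank | Samples, for fixed $r,H$, up to logs |
|---|---|---|---|
| Tabular (Zhang et al. 2024) | episodes | nothing | $SA/\varepsilon^2$ |
| Sam et al. (2023) | simulator | incoherence, conditioning | $(S+A)/\varepsilon^2$ |
| Lee et al. (2023) | episodes | $H=1$, few distinct rows | $(S+A)/\varepsilon^2$ |
| Jedra et al. (2024) | episodes | $H=1$, incoherence, conditioning | $(S+A)/\varepsilon^2$ |
| **This paper (tight)** | episodes | nothing | $(S+A)/\varepsilon^2+AS^{\gamma_H}/\varepsilon$ |

### 1.2 Related Literature

We first review learning with latent low-rank structure, and then the sources of our tools.

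Shah et al. (2020) and Sam et al. (2023) combine dynamic programming with matrix estimation under simulator access. Our model is the latent-action model of the latter paper, with its regularity conditions removed. Stojanovic et al. (2024) avoid incoherence through leverage-score sampling, but they can start from any state–action pair and their bounds depend on spikiness and conditioning. Our hard instances have highly coherent factors, so they do not contradict these results.

The one-step case is a contextual bandit. Lee et al. (2023) study contexts that fall into a few hidden groups, which they present as a special case of lumpable MDPs. Lu and Zhang (2026) study the optimal regret in that model. Jain and Pal (2022) and Jedra et al. (2024) treat incoherent low-rank reward matrices. In these problems the learner cannot influence the distribution of states. That influence is the source of our cold-start term.

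Algorithms for block MDPs and low-rank MDPs (Du et al. 2019, Misra et al. 2020, Agarwal et al. 2020) are given a class of candidate representations. Their bounds contain the product of $A$ and the log-cardinality of the class, which is at least of order $SA$ when the class is unrestricted. Jedra et al. (2023) learn an unrestricted grouping under regularity conditions on the transition and emission probabilities.

We use several known techniques:

- Barycentric spanners are due to Awerbuch and Kleinberg (2008), and the determinant argument is standard in linear bandits (Dani et al. 2008).
- Testing a column on a random subsample of rows, and observing it fully only if it fails, comes from Krishnamurthy and Singh (2013).
- Collision and weighted $\ell_2$ statistics come from distribution testing (Goldreich and Ron 2000, Chan et al. 2014, Acharya et al. 2015).
- Building exploration policies one step at a time follows Du et al. (2019) and Misra et al. (2020).
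- Hidden random subsets of states appear in the offline lower bounds of Foster et al. (2022).

What is new is the use of collisions to certify partial coverage, the recursion describing how this coverage decays, and the matching construction.

### 1.3 Organization of the Paper

Section 2 defines the problem and states the minimax rate. Section 3 presents the algorithm and its guarantee, and Section 4 presents the lower bound. Section 5 concludes. The proofs are in the appendices.

## 2 Model and Problem

We write $[n]=\{1,\dots,n\}$. For a vector $\mu$ indexed by states and a set $B$ of states, we write $\mu(B)=\sum_{s\in B}\mu(s)$.

### 2.1 Dynamics with Low Action Rank

An MDP has states $[S]$, actions $[A]$ and horizon $H$, with $S,A\ge2$. An episode starts from a state drawn from an initial distribution. Playing $a$ in state $s$ at step $h$ gives a random reward in $[0,1]$ with mean $R_h(s,a)$. If $h<H$, it also gives a next state drawn from $P_h(\cdot\mid s,a)$.

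Let $\Theta_h(a)$ be the vector that lists $R_h(s,a)$ for all $s$ and, if $h<H$, lists $P_h(s'\mid s,a)$ for all $s,s'$.

**Assumption 1 (Low action rank).** For each $h$, the vectors $\Theta_h(a)$, $a\in[A]$, span a space of dimension at most $r$.

Equivalently, rewards and transition probabilities are linear in unknown action features $\psi_h(a)\in\mathbb R^r$, with unknown and unrestricted state-dependent coefficients.

A *block MDP with $L$ groups* is a special case. At each step its states are partitioned into at most $L$ hidden groups. The mean reward and the law of the next group depend only on the current group and action. The state is drawn from a fixed distribution on its group. Then $\Theta_h(a)$ is a linear function of at most $L^2+L$ numbers, so Assumption 1 holds with $r=L^2+L$.

### 2.2 Learning from Episodes

Policies may be randomized and history dependent. Let $v(\pi)$ be the expected total reward of $\pi$, let $v^*=\max_\pi v(\pi)$, and let $d_h^\pi$ be the law of the state at step $h$ under $\pi$.

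The learner knows only $S,A,H,r$. It runs $N$ episodes adaptively and returns a policy $\hat\pi$. Let $N^*(\varepsilon)$ be the least $N$ for which some learner achieves $\mathbb E[v^*-v(\hat\pi)]\le\varepsilon$ on every MDP satisfying Assumption 1. Define

$$k_h=2^{h-1}-1,\qquad \gamma=\gamma_H=\frac{k_H}{2k_H+1},\qquad F(\varepsilon)=\frac{S+A}{\varepsilon^2}+\frac{AS^\gamma}{\varepsilon}.$$

Note that $k_1=0$ and $k_{h+1}=2k_h+1$.

**Theorem 1 (Minimax rate).** Fix $H\ge1$ and $r\ge2$. There are $c,C>0$, depending only on $r$ and $H$, such that for all $S,A\ge2$ and $0<\varepsilon\le1/32$,

$$c\,F(\varepsilon)\ \le\ N^*(\varepsilon)\ \le\ C\,F(\varepsilon)\log^C(SA/\varepsilon).$$

The same statement holds for the class of block MDPs with any fixed number $L\ge3$ of groups.

## 3 Collision-Screened Exploration Algorithm

A low-rank matrix can be estimated cheaply by checking each action on a random subsample of states. Such an estimate may be wrong on a set of states that the sampling policy rarely visits. In a bandit this is harmless. In an MDP, another policy may visit that very set with high probability.

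CSE therefore has two phases. The first builds, for each step, an exploration policy that limits how much any other policy can concentrate on such a set. The second estimates the action values and plans.

### 3.1 Description of the Algorithm

The inputs are $\delta\in(0,1)$ and a power of two $\varepsilon\le1/2$. Let $\mathcal D=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ and $\ell=C_0\log(SA/(\varepsilon\delta))$, where $C_0=C_0(r,H)$ is sufficiently large. Set

$$X=\Big\lceil\max\Big\{\frac1{\varepsilon^2},\frac{S^\gamma}{\varepsilon}\Big\}\Big\rceil,\qquad \lambda(m)=\max\Big\{1,\frac{S}{(Xm)^2}\Big\},\qquad \tau=\frac{\varepsilon}{16rS},\qquad J=\Big\lceil4r\log_2\frac{2S}\tau\Big\rceil .$$

We call $X$ the *per-action budget*. Let $\mathcal G$ be the set of multiples of $1/\lceil J/\tau\rceil$ in $[-1,1]$. We write $f\lesssim g$ if $f\le C\ell^Cg$ for some $C=C(r,H)$.

The exploration policy for step $h$ is denoted $\pi_h$, and $\mu_h=d_h^{\pi_h}$. Every operation below uses fresh episodes.

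**Frequent states.** Given a state distribution $d$ that we can sample and a level $m\in\mathcal D$, let $\hat d$ be the empirical distribution of $\lceil10S\ell/m\rceil$ samples. The *frequent set* of $d$ at level $m$ is $\{s:\hat d(s)\ge2m/S\}$.

**Anchor loop.** Suppose each action has an unknown vector $x_a\in[0,1]^S$, and these vectors span at most $r$ dimensions. We keep a list of *anchors* $a_1,\dots,a_j$, initially empty. For $\beta\in\mathcal G^j$ define the residual

$$\Delta_{a,\beta}=x_a-\sum_{l\le j}\beta_lx_{a_l}.$$

In each round, a test accepts or rejects every pair $(a,\beta)$, using the same data for all $\beta$. If every action $a$ has an accepted $\beta(a)$, the loop ends. Otherwise an action with no accepted $\beta$ becomes a new anchor. The loop is cut off, with arbitrary output, after $J+1$ rounds. We use it with two different tests.

**Subsampling test.** Let $M\in[0,1]^{S\times A}$ have rank at most $r$. Suppose that playing $a$ in $s$ at step $h$ produces an observation in $[0,1]$ with mean $M(s,a)$.

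For an accuracy $\eta\in\mathcal D$ with $\eta\le1/2$, put $m=\varepsilon/\eta$ and let $W$ be the frequent set of $\mu_h$ at level $m$. Set

$$\zeta=\frac{\eta}{8r(J+1)},\qquad n_1=\lceil\ell/\zeta^2\rceil,\qquad n_2=\lceil(J+1)\ell X\eta^2\rceil,\qquad n_3=\big\lceil8n_1\big(2An_2+(J+\ell)S/m\big)\big\rceil .$$

A *probe* of $(s,a)$ is the mean of $n_1$ observations. We run the anchor loop on the columns of $M$ with the following test.

1. Request a probe of $(s,a_l)$ for every $s\in W$ and every anchor. For each action $a$, draw $n_2$ states from $\mu_h$, and request a probe of $(s,a)$ for each draw $s$ that lies in $W$.
2. Run $\pi_h$ for $n_3$ episodes. At step $h$, serve an unfinished request at the current state if there is one. Probes left unfinished are set to zero.
3. Accept $(a,\beta)$ if the residual computed from the probes is at most $\eta/(4r)$ in absolute value at each of the draws for $a$ that lie in $W$.

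When the loop ends, let $\widehat M_\eta(s,a)=\sum_l\beta_l(a)\,\mathrm{probe}(s,a_l)$ for $s\in W$, and let it be zero elsewhere.

The accuracies are merged from coarse to fine. Start with $\widetilde M_1=0$. For $\eta=1/2,1/4,\dots,\varepsilon$, let $\widetilde M_\eta$ be the entrywise projection of $\widehat M_\eta$ onto $[\widetilde M_{2\eta}-2\eta,\ \widetilde M_{2\eta}+2\eta]$. We call the whole procedure **Estimate**. Its output is $\widetilde M_\varepsilon$.

**Planning.** The procedure **Plan** is backward induction, and we use it for two objectives. To maximize the total reward, start from $\widehat V_{H+1}=0$. To maximize $d_{h+1}^\pi(U)$ for a set $U$, start from $\widehat V_{h+1}=\mathbf 1_U$ and treat all rewards as zero.

At step $t$, let $Q_t=R_t+P_t\widehat V_{t+1}$. Apply Estimate to $Q_t/H$, with observations $(\text{reward}+\widehat V_{t+1}(\text{next state}))/H$. Multiply the output by $H$ and clip it to $[0,H-t+1]$ to get $\widehat Q_t$. Set $\widehat V_t(s)=\max_a\widehat Q_t(s,a)$. Plan returns the greedy policy.

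**Collision test.** Let $\nu_a=\sum_s\mu_h(s)P_h(\cdot\mid s,a)$ be the law of the next state when we follow $\pi_h$ and play $a$ at step $h$. For a level $m\in\mathcal D$, we run the anchor loop on $x_a=\nu_a$ with the following test.

1. For each anchor, form the empirical distribution $\hat\nu_{a_l}$ of $\lceil10S\ell/m\rceil$ samples. Set $w(s)=m/S+\sum_{l\le j}\big(2\hat\nu_{a_l}(s)+m/S\big)$.
2. For each $a$, draw $X$ independent samples from each of $\nu_a,\nu_{a_1},\dots,\nu_{a_j}$. Substitute their empirical distributions into the residual to get $\widehat\Delta$. Repeat independently to get $\widehat\Delta'$, and compute the weighted collision statistic
$$\widehat Z=\sum_s\frac{\widehat\Delta(s)\,\widehat\Delta'(s)}{w(s)}.$$
3. Accept $(a,\beta)$ if at least half of $\lceil8(J+1)\ell\rceil$ independent copies of $\widehat Z$ are at most $9m\lambda(m)$.

> **Algorithm 1: Collision-Screened Exploration**
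>
> Let $\pi_1$ be arbitrary. For $h=1,\dots,H-1$:
>
> 1. Start an empty list $\Pi$ of policies.
> 2. *Reach rare states.* For each $m\in\mathcal D$, set $U=[S]$ and repeat $\lceil r^h\log(1/\varepsilon)\rceil$ times: use Plan to find a policy $\pi$ for the objective $d_{h+1}^\pi(U)$, add $\pi$ to $\Pi$, and remove from $U$ the frequent set of $d^\pi_{h+1}$ at level $m$.
> 3. *Screen actions.* For each $m\in\mathcal D$, run the anchor loop with the collision test. For each anchor, add to $\Pi$ the policy that follows $\pi_h$ and plays that anchor at step $h$.
> 4. Let $\pi_{h+1}$ draw a uniform member of $\Pi$ at the start of the episode and follow it.
>
> Return the policy $\hat\pi$ that Plan finds for the total reward.

### 3.2 Sample Complexity Analysis

Our first lemma reduces all policies to one reference policy, which is used only in the analysis. The second shows that few anchors are ever needed.

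**Lemma 1.** There is a policy that plays, at each step $h$, a uniform member of a list $a^\circ_{h,1},\dots,a^\circ_{h,r}$, and whose state distributions $q_h$ satisfy $d_h^\pi\le r^{h-1}q_h$ for every policy $\pi$.

**Lemma 2.** If the test accepts every pair with $\|\Delta_{a,\beta}\|_\infty\le2\tau$, then the anchor loop ends with at most $J$ anchors and is not cut off.

The first phase maintains the following property.

**Definition 1 (Cover).** The policy $\pi_h$ is a *cover* if for every $m\in\mathcal D$ and $B\subseteq[S]$,

$$q_h(\{s:\mu_h(s)<5m/S\})\lesssim m, \tag{1}$$

$$q_h(B)\lesssim\lambda(m)^{k_h}\mu_h(B)+m. \tag{2}$$

This is much weaker than a bounded density ratio, since $\lambda(m)^{k_h}$ can be polynomial in $S$. The next three lemmas hold on a *good event* of probability at least $1-\delta$, defined in Appendix A.

**Lemma 3 (Estimation and planning).** If $\pi_h$ is a cover, then Estimate at step $h$ satisfies

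$$\sum_sq_h(s)\max_a|\widetilde M_\varepsilon(s,a)-M(s,a)|\lesssim\varepsilon .$$

If all exploration policies used by a call to Plan are covers, then the returned policy has suboptimality $\lesssim\varepsilon$ for its objective.

**Lemma 4 (Screening).** The anchor loop with the collision test at level $m$ ends with at most $J$ anchors. With $w$ taken from its last round, all actions $a$ and sets $B$ satisfy

$$\nu_a(B)\le w(B)+2^8\sqrt{m\lambda(m)\,w(B)} .$$

**Lemma 5 (Propagation).** Each of $\pi_1,\dots,\pi_H$ is a cover.

**Theorem 2 (Upper bound).** Algorithm 1 uses $\lesssim F(\varepsilon)$ episodes. With probability at least $1-\delta$, it returns a policy with $v^*-v(\hat\pi)\lesssim\varepsilon$.

The proofs are in Appendices A and B.

### 3.3 Balancing the Two Tests with $X$

To see where the exponent comes from, take $\varepsilon$ constant. With $X$ samples per action, the collision test can miss a concentration by a factor of about $S/X^2$. If the current step is already undercovered by a factor $\Lambda$, only $X/\Lambda$ of the samples start from the states that matter. Collisions are quadratic in the number of samples, so the factor at the next step is $\Lambda^2S/X^2$. This is the recursion $k_{h+1}=2k_h+1$.

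The subsampling test errs on a set of mass about $1/X$, so it tolerates a factor of $X$. Equating $(S/X^2)^{k_H}$ with $X$ gives $X=S^\gamma$. The next lemma is the exact form of this balance.

**Lemma 6.** For all $h\le H$ and $m\in\mathcal D$, we have $m\,\lambda(m)^{k_h}\le X\varepsilon^2$.

## 4 A Matching Lower Bound

### 4.1 Description of the Hard Instance

One state is an absorbing sink with no reward. The other $S'=S-1$ states form a set $\mathcal X$. With probability $p$ an episode is *live* and starts uniformly in $\mathcal X$. Otherwise it starts at the sink. Define

$$Y=(S')^\gamma,\qquad \bar b_h=S'\,(Y^2/S')^{k_h}\quad(1\le h\le H+1).$$

These numbers are nonincreasing in $h$, and they satisfy

$$\bar b_1=S',\qquad \bar b_2=Y^2,\qquad \bar b_{H+1}=1,\qquad \frac{Y\bar b_h}{S'}=\sqrt{\bar b_{h+1}} . \tag{3}$$

Independently for each $h\le H$, choose a uniform set $B_h\subseteq\mathcal X$ of size $b_h=\lceil\bar b_h\rceil$ and a uniform *key* $a_h^*\in[A]$. Step $h$ is a *hit* if the state lies in $B_h$ and the action is $a_h^*$.

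For $h<H$, a hit leads to a uniform state of $B_{h+1}$, and any other play in $\mathcal X$ leads to a uniform state of $\mathcal X$. A hit at step $H$ pays one, and there are no other rewards.

Since $B_1=\mathcal X$, playing the keys gives $v^*=p$. All actions other than the key behave alike, so the action rank is at most two. The instance is also a block MDP whose groups are $B_h$, $\mathcal X\setminus B_h$ and the sink.

### 4.2 Analysis of the Hard Instance

With $Y$ live episodes per action, a learner makes about $Y\bar b_h/S'$ hits at step $h$. By (3), this is exactly the birthday threshold for $B_{h+1}$. Below that threshold, a hit looks like any other transition.

**Lemma 7.** Suppose $A\ge2Y$. Consider a fixed number of episodes, each live independently with a prescribed probability, and let $n$ be the expected number of live episodes. If $n\le AY/(32H^2)$, then any learner receives no reward at all with probability at least $1/2$.

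**Theorem 3 (Lower bound).** There is $c=c(H)>0$ such that the following holds for $0<\varepsilon\le1/32$. Every learner that uses at most $cF(\varepsilon)$ episodes has $\mathbb E[v^*-v(\hat\pi)]\ge2\varepsilon$ on some block MDP with at most three groups and action rank at most two.

The proofs are in Appendix C.

**Remark 1 (Regret).** Take $p=1$ in Lemma 7. Every learner then has expected regret at least $T/2$ on some instance, for any $T\le AY/(32H^2)$. For $H\ge2$ and $S=A$, regret therefore stays linear until $T$ is of order $S^{1+\gamma}$. This excludes a bound of $\widetilde O(\sqrt{(S+A)T})$ valid for all $T$.

**Remark 2 (Growing horizons).** The factors hidden in Theorem 2 cannot be made polynomial in $H$. Let $H=1+\log_2S$, let half of the actions move left and half move right in a binary tree, and reward one random leaf–action pair. The action rank is two. Each episode inspects only one of the $SA$ pairs, so $\Omega(SA)$ episodes are needed.

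## 5 Conclusion

We determined the sample complexity of episodic learning with unknown low-rank action structure, for every fixed rank and horizon. The cost of high accuracy is additive in $S$ and $A$, as parameter counting suggests. Exploration adds a cold-start cost of $AS^{\gamma_H}/\varepsilon$, which parameter counting does not predict.

**Future Directions.** Our algorithm enumerates $\mathcal G^j$ and so runs in quasi-polynomial time; a polynomial-time version would be useful. We have not determined the minimax regret. It is also open how the rate for block MDPs changes when the horizon grows with $S$, because the tree in Remark 2 has many groups.

## References

- Acharya J, Daskalakis C, Kamath G (2015) Optimal testing for properties of distributions. *NeurIPS*.
- Agarwal A, Kakade S, Krishnamurthy A, Sun W (2020) FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
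- Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74(1).
- Chan S, Diakonikolas I, Valiant G,Valiant P (2014) Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Dani V, Hayes T, Kakade S (2008) Stochastic linear optimization under bandit feedback. *COLT*.
- Du S, Krishnamurthy A, Jiang N, Agarwal A, Dudík M, Langford J (2019) Provably efficient RL with rich observations via latent state decoding. *ICML*.
- Foster D, Krishnamurthy A, Simchi-Levi D, Xu Y (2022) Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Goldreich O, Ron D (2000) On testing expansion in bounded-degree graphs. *ECCC* TR00-020.
- Jain P, Pal S (2022) Online low rank matrix completion. arXiv:2209.03997.
- Jedra Y, Lee J, Proutiere A, Yun S (2023) Nearly optimal latent state decoding in block MDPs. *AISTATS*.
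- Jedra Y, Réveillard W, Stojanovic S, Proutiere A (2024) Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*.
- Krishnamurthy A, Singh A (2013) Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*.
- Lee C, Liu Q, Abbasi-Yadkori Y, Jin C, Lattimore T, Szepesvári C (2023) Context-lumpable stochastic bandits. *NeurIPS*.
- Lu C, Zhang Z (2026) Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- Misra D, Henaff M, Krishnamurthy A, Langford J (2020) Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
- Sam T, Chen Y, Yu CL (2023) Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *Proc. ACM Meas. Anal. Comput. Syst.* 7(2).
- Shah D, Song D, Xu Z, Yang Y (2020) Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*.
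- Stojanovic S, Jedra Y, Proutiere A (2024) Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. *NeurIPS*.
- Zhang Z, Chen Y, Lee J, Du S (2024) Settling the sample complexity of online reinforcement learning. *COLT*.

## Appendix A: Preliminary Lemmas and the Good Event

### A.1 Proofs of Lemmas 1, 2 and 6

Any finite family of vectors spanning at most $r$ dimensions has a *barycentric spanner*. This is a list of $r$ members, repetitions allowed, such that every member is a combination of them with coefficients in $[-1,1]$. To see this, choose a basis from the family with the largest absolute determinant and apply Cramer's rule.

**Proof of Lemma 1.** Let $a^\circ_{h,1},\dots,a^\circ_{h,r}$ index a barycentric spanner of $\{\Theta_h(a)\}$. Probabilities are nonnegative, so

$$P_h(s'\mid s,a)\le\sum_{i\le r}P_h(s'\mid s,a^\circ_{h,i})\quad\text{for all }s,s',a.$$

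We have $d_1^\pi=q_1$. If $d_h^\pi\le r^{h-1}q_h$, then

$$d_{h+1}^\pi(s')\le r^{h-1}\sum_sq_h(s)\sum_{i\le r}P_h(s'\mid s,a^\circ_{h,i})=r^hq_{h+1}(s').\qquad\square$$

**Proof of Lemma 2.** Let $G_j=\tau^2I+\sum_{l\le j}x_{a_l}x_{a_l}^\top$. Suppose $j\le J$ and $x_a^\top G_j^{-1}x_a\le1$. Put $z=G_j^{-1}x_a$ and $\beta_l=x_{a_l}^\top z$. Then

$$x_a-\sum_l\beta_lx_{a_l}=\tau^2z,\qquad \|\beta\|_2^2+\tau^2\|z\|_2^2=z^\top G_jz\le1 .$$

So $|\beta_l|\le1$, and the residual has norm at most $\tau$. Rounding $\beta$ to $\mathcal G^j$ changes each coordinate of the residual by at most $\tau$. Hence $a$ has an accepted coefficient vector.

It follows that every new anchor has $x_a^\top G_j^{-1}x_a>1$, and so more than doubles the determinant. The matrix $\sum_{l\le j}x_{a_l}x_{a_l}^\top$ has rank at most $r$ and trace at most $jS$. After $j=tr$ anchors have been added, the arithmetic–geometric mean inequality gives

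$$2^t\le1+tS/\tau^2\le(1+t)S/\tau^2\le2^{1+t/2}S/\tau^2 .$$

Thus $t\le2\log_2(2S/\tau^2)$ and $j\le J$. Anchor number $J+1$ is therefore never added. $\square$

**Proof of Lemma 6.** Since $\lambda(m)\ge1$, it suffices to take $k=k_H$. If $\lambda(m)^k=1$, use $m\le1\le X\varepsilon^2$. Otherwise $k\ge1$ and $\lambda(m)=S/(Xm)^2$. Using $m\ge\varepsilon$, $X\varepsilon\ge S^\gamma$ and $(1-2\gamma)k=\gamma$, we get

$$m\lambda(m)^k\le\varepsilon\Big(\frac S{(X\varepsilon)^2}\Big)^k\le\varepsilon S^\gamma\le X\varepsilon^2.\qquad\square$$

### A.2 The Good Event

The good event is the event that statements (E1)–(E4) below hold throughout the run. Each probability bound is conditional on the past, assuming that no earlier statement has failed. We take $C_0$ large enough that $|\mathcal G|\le e^\ell$.

**(E1) Frequencies.** Every empirical distribution formed from $\lceil10S\ell/m\rceil$ samples satisfies $|\hat d(s)-d(s)|\le\frac12(d(s)+m/S)$ for all $s$.

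By Bernstein's inequality, this fails with probability at most $2e^{-\ell}$ per state. It implies that the frequent set $W$ of $d$ satisfies

$$\{s:d(s)\ge5m/S\}\subseteq W\subseteq\{s:d(s)\ge m/S\}. \tag{4}$$

It also implies that the weights in the collision test satisfy

$$\frac mS+\sum_l\nu_{a_l}(s)\ \le\ w(s)\ \le\ \frac{(2J+1)m}S+3\sum_l\nu_{a_l}(s). \tag{5}$$

**(E2) Probes.** Every requested probe is finished and is within $\zeta$ of its mean.

By a Chernoff bound, a state $s\in W$ has at most $u_s=J+2An_2\mu_h(s)+\ell$ requests, except with probability $e^{-\ell}$. By (4), its expected number of visits in $n_3$ episodes is at least $8n_1u_s\ge8\ell$. So it is visited at least $n_1u_s$ times, except with probability $e^{-\ell}$.

We may regard the observations for each request as drawn in advance. By Hoeffding's inequality, a probe errs by more than $\zeta$ with probability at most $2e^{-\ell}$.

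**(E3) Subsamples.** In each round of the subsampling test, define

$$E_{a,\beta}=\{s\in W:|\Delta_{a,\beta}(s)|>\eta/(2r)\}.$$

Whenever $\mu_h(E_{a,\beta})>1/(X\eta^2)$, some draw for $a$ lies in $E_{a,\beta}$.

For a fixed pair this fails with probability at most $\exp(-n_2/(X\eta^2))\le e^{-(J+1)\ell}$. A union bound over $\beta$ gives $e^{-\ell}$ per action.

**(E4) Collisions.** In each round of the collision test, write $\kappa=m\lambda(m)$ and $Z=\sum_s\Delta_{a,\beta}(s)^2/w(s)$. Every pair with $Z\le\kappa$ is accepted, and every pair with $Z\ge2^{16}\kappa$ is rejected.

To bound the failure probability, fix a pair and condition on $w$. Write $\Delta=\Delta_{a,\beta}$ and $y=\Delta/\sqrt w$, so that $Z=\|y\|_2^2=\mathbb E\widehat Z$.

The empirical distribution of $X$ samples from $\nu$ has covariance at most $\operatorname{diag}(\nu)/X$. By (5) and $|\beta_l|\le1$,

$$\nu_a+\sum_l\beta_l^2\nu_{a_l}\le|\Delta|+2\sum_l\nu_{a_l}\le|\Delta|+2w .$$

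Hence the covariance $\Sigma$ of $\widehat\Delta/\sqrt w$ satisfies $0\preceq\Sigma\preceq D$, where $D$ is diagonal with $D_{ss}=(2+|\Delta(s)|/w(s))/X$.

Now $w\ge m/S$ and $\kappa=\max\{m,S/(mX^2)\}\ge\sqrt S/X$. Therefore $D_{ss}\le2/X+\sqrt\kappa\,|y(s)|$, and

$$y^\top Dy\le2\kappa Z+\sqrt\kappa\,Z^{3/2},\qquad \operatorname{tr}D^2\le8\kappa^2+2\kappa Z .$$

Since $\widehat\Delta$ and $\widehat\Delta'$ are independent and identically distributed,

$$\operatorname{Var}\widehat Z=2y^\top\Sigma y+\operatorname{tr}\Sigma^2\le2y^\top Dy+\operatorname{tr}D^2\le16\sqrt\kappa\,\max\{\kappa,Z\}^{3/2}.$$

We apply Chebyshev's inequality in the two cases.

- If $Z\le\kappa$, then $\mathbb P(\widehat Z>9\kappa)\le16/64=1/4$.
- If $Z\ge2^{16}\kappa$, then $\mathbb P(\widehat Z\le9\kappa)\le\mathbb P(\widehat Z\le Z/2)\le64\sqrt{\kappa/Z}\le1/4$.

By Hoeffding's inequality, the vote among the copies errs with probability at most $e^{-(J+1)\ell}$. A union bound over $\beta$ gives $e^{-\ell}$ per action.

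**Union bound.** The run involves at most $(CSA\ell/\varepsilon)^C$ of the events above, where $C=C(r,H)$ does not depend on $C_0$. Each fails with probability at most $2e^{-\ell}$. For large $C_0$, the total is at most $\delta$.

## Appendix B: Proofs for the Upper Bound

Lemmas 3–5 are proved on the good event.

### B.1 Proof of Lemma 3

**One accuracy.** Fix $\eta$ and $m=\varepsilon/\eta$. By (E2), a residual computed from probes is within $(J+1)\zeta=\eta/(8r)$ of the true residual. Since $2\tau\le\eta/(8r)$, Lemma 2 applies, and every action ends with an accepted $\beta(a)$.

A draw in $E_{a,\beta(a)}$ would have caused rejection. So (E3) gives $\mu_h(E_{a,\beta(a)})\le1/(X\eta^2)$ for every $a$.

We now obtain one exceptional set for all actions. The residuals $\Delta_a=\Delta_{a,\beta(a)}$ lie in the column space of $M$, so they have a barycentric spanner $\Delta_{c_1},\dots,\Delta_{c_r}$. Let $E=\bigcup_{i\le r}E_{c_i,\beta(c_i)}$. Then $\mu_h(E)\le r/(X\eta^2)$. For $s\in W\setminus E$ and every $a$,

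$$|\widehat M_\eta(s,a)-M(s,a)|\le\sum_{i\le r}|\Delta_{c_i}(s)|+J\zeta\le\eta .$$

Call $s$ *bad at $\eta$* if $\max_a|\widehat M_\eta(s,a)-M(s,a)|>\eta$. By (4) and (1), $q_h([S]\setminus W)\lesssim m$. By (2) and Lemma 6,

$$q_h(E)\lesssim\frac{\lambda(m)^{k_h}}{X\eta^2}+m\le\frac{\varepsilon^2}{m\eta^2}+m=2m .$$

So the states that are bad at $\eta$ have $q_h$-mass $\lesssim\varepsilon/\eta$.

**Merging.** The initial estimate $\widetilde M_1$ has error at most one. Suppose row $s$ of $\widetilde M_{2\eta}$ has error at most $2\eta$, and $s$ is not bad at $\eta$. Then each projection interval contains the true entry, so row $s$ of $\widetilde M_\eta$ has error at most $\eta$.

A state that is never bad therefore has final error at most $\varepsilon$. If $\eta$ is the largest accuracy at which $s$ is bad, its final error is at most $2\eta+(2\eta+\eta+\cdots)\le6\eta$. The $q_h$-average of the error is thus $\lesssim\varepsilon+\sum_\eta\eta\cdot\varepsilon/\eta\lesssim\varepsilon$.

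**Planning.** Column $a$ of $Q_t$ is a linear image of $\Theta_t(a)$, so $Q_t$ has rank at most $r$. Its entries lie in $[0,H-t+1]$, so clipping does not increase the error.

Let $e_t(s)=\max_a|\widehat Q_t(s,a)-Q_t(s,a)|$. The first part of the lemma and Lemma 1 give $\mathbb E^\pi e_t(s_t)\lesssim\varepsilon$ for every policy $\pi$. By telescoping, the objective value of $\pi$ equals

$$\mathbb E\,\widehat V_1(s_1)+\sum_t\mathbb E^\pi\big[Q_t(s_t,a_t)-\widehat V_t(s_t)\big].$$

Each bracket is at most $e_t(s_t)$. For the greedy policy it is also at least $-e_t(s_t)$. Comparing the greedy policy with an optimal one completes the proof. $\square$

### B.2 Proof of Lemma 4

Each $\nu_a$ is a linear image of $\Theta_h(a)$, so these vectors span at most $r$ dimensions. If $\|\Delta_{a,\beta}\|_\infty\le2\tau\le\varepsilon/S$, then $Z\le\varepsilon^2/m\le m\le\kappa$, and the pair is accepted by (E4). So Lemma 2 applies.

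In the last round, every $a$ has an accepted $\beta$, which has $Z<2^{16}\kappa$ by (E4). By (5) and the Cauchy–Schwarz inequality,

$$\nu_a(B)\le\sum_l\nu_{a_l}(B)+\sum_{s\in B}|\Delta_{a,\beta}(s)|\le w(B)+\sqrt{Z\,w(B)} .\qquad\square$$

### B.3 Proof of Lemma 5

We use induction on $h$. The hidden constants grow at each step, which is harmless because there are only $H$ steps.

For $h=1$ we have $\mu_1=q_1$, and both properties are immediate. Suppose $\pi_1,\dots,\pi_h$ are covers. Write $q=q_{h+1}$ and $\mu=\mu_{h+1}$. Since $|\Pi|\lesssim1$, every $\pi\in\Pi$ has $d^\pi_{h+1}\le|\Pi|\,\mu\lesssim\mu$.

**Property (1).** Consider step 2 of Algorithm 1 at level $m'$. Let $U_i$ be the set after $i$ repetitions. Let $d$ be the state distribution at step $h+1$ of the policy found in repetition $i$.

The reference policy is a competitor in that call to Plan. So Lemma 3 gives $d(U_{i-1})\ge q(U_{i-1})-K\varepsilon$ for some $K\lesssim1$. By (4), $d(U_i)\le5m'$. Lemma 1 then yields

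$$r^h\big(q(U_{i-1})-q(U_i)\big)\ge d(U_{i-1}\setminus U_i)\ge q(U_{i-1})-(K+5)m' .$$

Thus $f_i=q(U_i)-(K+5)m'$ satisfies $f_i\le(1-r^{-h})f_{i-1}$. The final set $U$ therefore has $q(U)\le(K+5)m'+\varepsilon\lesssim m'$. By (4), every state outside $U$ has $\mu(s)\ge m'/(|\Pi|S)$.

Now fix $m\in\mathcal D$. If $5|\Pi|m>1$, then (1) is trivial. Otherwise let $m'$ be the least element of $\mathcal D$ with $m'\ge5|\Pi|m$. Then $\{s:\mu(s)<5m/S\}\subseteq U$ and $m'\lesssim m$, which proves (1).

**Property (2).** Fix $m$ and $B$, and write $\lambda=\lambda(m)$. Let $B'=\{s\in B:\mu(s)\ge5m/S\}$. Property (1) gives $q(B\setminus B')\lesssim m$.

Let $w$ be the final weight vector of the collision test at level $m$. Each anchor distribution $\nu_{a_l}$ belongs to a policy in $\Pi$. So (5) gives $w(s)\lesssim\mu(s)$ on $B'$. By Lemma 4,

$$\max_a\nu_a(B')\lesssim\mu(B)+\sqrt{m\lambda\,\mu(B)} .$$

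Put $g(s)=\frac1r\sum_iP_h(B'\mid s,a^\circ_{h,i})\in[0,1]$. Apply (2) at step $h$ to the sets $\{g>u\}$ and integrate over $u\in[0,1]$. This gives

$$q(B')=\sum_sq_h(s)g(s)\lesssim\lambda^{k_h}\sum_s\mu_h(s)g(s)+m\le\lambda^{k_h}\max_a\nu_a(B')+m .$$

Finally,

$$\lambda^{k_h}\sqrt{m\lambda\,\mu(B)}=\sqrt{m\cdot\lambda^{2k_h+1}\mu(B)}\le m+\lambda^{k_{h+1}}\mu(B).$$

Combining these bounds gives $q(B)\lesssim\lambda^{k_{h+1}}\mu(B)+m$. $\square$

### B.4 Proof of Theorem 2 and the Upper Bound in Theorem 1

The accuracy claim follows from Lemmas 3 and 5. It remains to count episodes.

A frequency estimate uses $\lesssim S/\varepsilon$ episodes. A round of the collision test uses $\lesssim S/\varepsilon+AX$. In the subsampling test, $n_1\lesssim\eta^{-2}$, and $n_2\lesssim X\eta^2$ because $X\eta^2\ge1$. So one of its rounds uses

$$An_2+n_3\lesssim AX+\frac S{m\eta^2}=AX+\frac S{\varepsilon\eta}\le AX+\frac S{\varepsilon^2}$$

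episodes. The number of these operations is $\lesssim1$ on every run. The total is therefore $\lesssim AX+S/\varepsilon^2\lesssim F(\varepsilon)$, which proves Theorem 2.

For Theorem 1, run the algorithm with accuracy and confidence both equal to $\varepsilon'$, the largest power of two below $\varepsilon/(C'\log^{C'}(SA/\varepsilon))$. The failure event adds at most $H\varepsilon'$ to the expected suboptimality. For large $C'=C'(r,H)$, the expected suboptimality is at most $\varepsilon$, and $F(\varepsilon')$ exceeds $F(\varepsilon)$ only by a polylogarithmic factor. Block MDPs are covered by taking $r=L^2+L$. $\square$

## Appendix C: Proofs for the Lower Bound

### C.1 Proof of Lemma 7

Put $c_0=1/(32H^2)$, $\theta=1/(2H)$, and $z_h=\lfloor\theta\sqrt{\bar b_h}\rfloor$ for $2\le h\le H+1$. Note that $z_{H+1}=0$.

**Two experiments.** For each $2\le h\le H$, we generate the states at step $h$ of live episodes from two tapes. The *ordinary tape* has independent uniform entries $\omega_h(t)\in\mathcal X$, and episode $t$ reads $\omega_h(t)$ if its step $h-1$ is not a hit. The $i$-th hit at step $h-1$ instead reads entry $\xi_h(i)$ of a *special tape*.

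In the *real* experiment, the special entries are independent and uniform on $B_h$. This is the MDP of Section 4.1.

In the *ideal* experiment, the special entries are independent and uniform on $\mathcal X$. The set $B_h$ is then chosen uniformly among the sets of size $b_h$ that contain $\xi_h(1),\dots,\xi_h(z_h)$. No reward is ever paid. Let $Z_h$ be the number of hits at step $h$ in the ideal experiment, and put $Z_0=0$.

**Coupling.** Conditional on the first $z_h$ special entries being distinct, $(B_h,\xi_h(1),\dots,\xi_h(z_h))$ has the same law in both experiments. In either experiment, a repetition among these entries has probability at most $z_h^2/(2b_h)\le\theta^2/2$. So the two tuples can be coupled to agree except with probability $\theta^2/2$.

Use the same keys, initial states, ordinary tapes and learner randomness in both experiments. If all the couplings agree and $Z_h\le z_{h+1}$ for every $h\le H$, then the two runs coincide and no reward is paid. Hence

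$$\mathbb P(\text{some real reward})\le\frac{H\theta^2}2+\sum_{h\le H}\mathbb P(Z_h>z_{h+1}). \tag{6}$$

**The keys remain hidden.** Let $\mathcal H$ be the record of all states and actions. We claim that, in the ideal experiment, $a_h^*$ is independent of $(\mathcal H,B_h)$.

Let $\mathcal I_h$ be the variant of the ideal experiment in which all live transitions at steps $h,\dots,H-1$ read the ordinary tapes. Thus $\mathcal I_H$ is the ideal experiment itself.

In $\mathcal I_{h+1}$, the set $B_{h+1}$ has no effect on the run. So the unread entries of $\xi_{h+1}$ are independent and uniform, given the past of the run, all keys, and $B_1,\dots,B_h$. Reading one of them is therefore equivalent in law to reading the ordinary tape. It follows that $\mathcal H$, the keys and $B_1,\dots,B_h$ have the same joint law in $\mathcal I_{h+1}$ and $\mathcal I_h$.

By backward induction, they have the same joint law in $\mathcal I_H$ and $\mathcal I_h$. In $\mathcal I_h$, the key $a_h^*$ has no effect on the run. This proves the claim.

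**Counting hits.** By the claim, $\mathbb EZ_h$ is $1/A$ times the expected number of episodes that are in $B_h$ at step $h$. For $h\ge2$, such an episode either made a hit at step $h-1$, or is live and has $\omega_h(t)\in B_h$. Liveness, the ordinary tape and $B_h$ are independent. Using $b_h\le2\bar b_h$, $n\le c_0AY$ and (3), we get

$$\mathbb EZ_h\le\frac1A\Big(\mathbb EZ_{h-1}+\frac{nb_h}{S'}\Big)\le\frac{\mathbb EZ_{h-1}}A+2c_0\sqrt{\bar b_{h+1}} .$$

This also holds for $h=1$, where $\mathbb EZ_1=n/A$.

For $h\ge2$ we have $\sqrt{\bar b_h}\le Y\le A/2$, and always $\bar b_{h+1}\ge1$. Induction therefore gives $\mathbb EZ_h\le4c_0\sqrt{\bar b_{h+1}}$.

Since $Z_h$ is an integer, $Z_h>z_{h+1}$ implies $Z_h>\theta\sqrt{\bar b_{h+1}}$. By Markov's inequality, this has probability at most $4c_0/\theta=1/(4H)$. The right side of (6) is thus at most $1/8+1/4<1/2$. $\square$

### C.2 Proof of Theorem 3 and the Lower Bound in Theorem 1

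We bound the three terms of $F(\varepsilon)$ separately. In each case we average over a random instance, so some fixed instance attains the bound.

**The cold-start term.** Suppose $A\ge2Y$ and $AY\ge64H^2$. Take $p=4\varepsilon$, and consider a learner that uses $N\le AY/(256H^2\varepsilon)$ episodes. Append one live episode in which its output $\hat\pi$ is run.

The expected number of live episodes is $Np+1\le AY/(32H^2)$. By Lemma 7, the appended episode is rewarded with probability at most $1/2$. Hence $\mathbb Ev(\hat\pi)\le p/2$, and the expected suboptimality is at least $2\varepsilon$.

**The term $A/\varepsilon^2$.** This term and the next follow from standard arguments, which we include for completeness. In both, rewards are Bernoulli and are paid only at the first step, all transitions lead to one fixed state, and $\alpha=8\varepsilon\le1/4$.

Let the initial state be fixed. Give one uniformly chosen action mean $1/2+\alpha$ and the others mean $1/2$. Let $\mathbb P_a$ be the law of the run when that action is $a$. Let $\mathbb P_0$ be the law when all means equal $1/2$. If $N_a$ counts first-step plays of $a$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\alpha^2\,\mathbb E_0N_a$.

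Let $\hat a$ be the first action drawn by $\hat\pi$. For $N\le A/(32\alpha^2)$, Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb P_a(\hat a=a)\le\frac1A+\sqrt{2\alpha^2N/A}\le\frac34 .$$

The expected suboptimality is at least $\alpha/4=2\varepsilon$.

**The term $S/\varepsilon^2$.** Let the initial state be uniform, and draw independent uniform signs $\sigma_s$. In state $s$, action $1$ has mean $1/2+\sigma_s\alpha$, and all other actions have mean $1/2$.

Flipping one sign changes the law of the run by a KL divergence of at most $16\alpha^2N/S$. For $N\le S/(32\alpha^2)$, the corresponding total variation distance is at most $1/2$. So at every state, $\hat\pi$ chooses a suboptimal action with average probability at least $1/4$. The expected suboptimality is again at least $2\varepsilon$.

**Combining the terms.** All these instances are block MDPs with at most three groups and action rank at most two. We have $S^\gamma\le2Y$ and $Y^2\le S$. If either condition for the cold-start term fails, then $AY\le2S+64H^2$, and $AS^\gamma/\varepsilon$ is at most a constant depending on $H$ times $S/\varepsilon^2$.

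In every case, the largest applicable threshold is therefore at least $c(H)F(\varepsilon)$. This proves Theorem 3 and completes the proof of Theorem 1. $\square$
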